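# Asymptotics of Gradient-based Network Training without Linearization or Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

On-line gradient descent with a fixed learning constant turns the weights of a neural network into a Markov process. Mukherjee and Fine proved that a linearization of this process has a limiting distribution. We treat the process itself, with no penalty, projection or injected noise. For a hidden layer of error-function units of any width and input dimension, with fixed generic output weights, we prove convergence in total variation to a unique limit, from every initial point and for every small learning constant. The target need not be realizable, and nothing is assumed about the critical points of the loss. For one unit with Gaussian inputs we find the critical learning constant exactly. For arbitrary networks we show that the exact process may have no limit, and prove a limit theorem conditional on its staying near the optimum.

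## 1 INTRODUCTION

When a network is trained on a stream of noisy examples with a fixed learning constant, its weights never come to rest, and one can only ask whether their distribution does. Mukherjee and Fine (1994) linearized the update about an optimal weight vector $w^0$. They proved that the resulting affine recursion has a unique limiting distribution for small learning constants, provided that $\mathbb E\mathbf G=\mathbb E[\nabla_w\eta\,\nabla_w\eta^T]$ is positive definite at $w^0$, where $\eta$ is the network output. For the actual algorithm they treated a single weight (see also Mukherjee, Fine, 1996) and left the case of several weights open. Later work has taken two main directions.

The first studies the exact process under a strong restoring force. This may come from strong convexity (Dieuleveut, Durmus, Bach, 2020) or contraction of the mean update (Zhang, Xie, 2026). For a nonconvex mean loss $L$, the closest result to ours is that of Yu et al. (2021). They assume dissipativity, $w\cdot\nabla L(w)\ge c|w|^2-C$, and gradient noise with an everywhere positive density component. Li and Wu (2026) also assume dissipativity, and secure it in their network example by a ridge penalty. Shirokoff and Zaleski (2024) allow discrete noise, but need coercive losses that separate over coordinates. None of these hypotheses holds for an unpenalized layer of saturating units, whose mean loss is bounded.

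The second direction (Biehl, Schwarze, 1995; Saad, Solla, 1995) does consider unpenalized layers of error-function units with fixed output weights. It lets the input dimension tend to infinity and obtains deterministic equations for a few order parameters. These do not decide whether a network of a given size has a limiting distribution.

This paper answers that question for such layers when the output weights are generic (Theorem 1). To our knowledge it is the first existence theorem for the exact, unpenalized algorithm with several sigmoidal hidden units. The main observation is that error-function networks are closed under the heat flow in the input variable, which supplies a Lyapunov function. Theorem 2 determines how large the learning constant may be. Theorem 3 returns to arbitrary networks.

## 2 THE EXACT UPDATING EQUATION

Let $\phi(t)=\operatorname{erf}(t/\sqrt2)$, so that $\phi'(t)=\sqrt{2/\pi}\,e^{-t^2/2}$. We consider the network

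$$\eta(w,x)=\sum_{j=1}^k a_j\,\phi(u_j\cdot x),\qquad x\in\mathbb R^d,\quad w=(u_1,\dots,u_k)\in\mathbb R^m,\quad m=kd.$$

The output weights $a=(a_1,\dots,a_k)$ are fixed. Training on i.i.d. copies of $(X,Y)$ with squared error and learning constant $\mu$ gives

$$W_{n+1}=W_n+\mu\,[Y_{n+1}-\eta(W_n,X_{n+1})]\,\nabla_w\eta(W_n,X_{n+1}).\tag{1}$$

With $e=Y-\eta(w,X)$ and $t_j=u_j\cdot X$, one step from $w$ replaces $u_j$ by $u_j^+=u_j+\mu e a_j\phi'(t_j)X$. The transition operator $P$ is Feller: it preserves bounded continuous functions. We make three assumptions.

**(A1)** $X$ has finite moments of all orders and a $C^1$ density $p$, with $p(0)>0$ and finite Fisher information $I=\int_{p>0}|\nabla p|^2/p$.

**(A2)** $Y=f(X)+Z$, where $f$ is bounded and Lipschitz. The noise $Z$ is independent of $X$ and has mean zero, variance $\sigma^2$, finite moments of all orders, and a positive continuous density $q$.

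**(A3)** $\sum_j\epsilon_ja_j\ne0$ for every nonzero $\epsilon\in\{-1,0,1\}^k$.

Condition (A3) holds almost surely if $a$ is drawn from a density. It implies that the $|a_j|$ are distinct and nonzero.

Put $M=\sup|f|+\sum_j|a_j|$, so that $|f-\eta|\le M$. Fix an open ball $B_\rho$ of radius $\rho$ about the origin on which $p$ is bounded below by a positive constant. The letters $c,C$ denote positive constants that do not depend on $w$.

We use two properties of $\phi$. First, $\phi''(t)=-t\phi'(t)$, and so

$$\sum_j a_j|u_j|^2\,t_j\phi'(t_j)=-\Delta_x\eta(w,X).\tag{2}$$

The second follows from the linear independence of distinct exponentials.

**(LI)** Suppose $b_i\neq\pm b_j$ for $i\ne j$. For $y$ outside finitely many hyperplanes the numbers $(b_j\cdot y)^2$ are distinct, and the functions $t\mapsto\phi'(t\,b_j\cdot y)$ are then linearly independent on every interval.

## 3 EXISTENCE OF A LIMIT FOR THE EXACT PROCESS

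We rely on the following form of Foster's criterion.

**Lemma 1 (Meyn, Tweedie, 1993; Jarner, Roberts, 2002)** *Let $P$ be a Feller kernel on $\mathbb R^m$ that is irreducible with respect to Lebesgue measure on some ball, and aperiodic. Suppose $V\ge1$ is continuous, tends to infinity at infinity, and satisfies*

$$PV\le V-cV^\alpha+b,\qquad 0<\alpha<1.$$

*Then there is a unique stationary distribution $\nu$. It satisfies $\int V^\alpha d\nu\le b/c$, and $n^{\alpha/(1-\alpha)}\|P^n(w,\cdot)-\nu\|_{TV}\to0$ for every $w$.*

Indeed, compact sets are petite (Meyn, Tweedie, Prop. 6.2.8), and $PV\le V-(c/2)V^\alpha$ outside a compact set. Convergence is then Theorem 3.6 of Jarner and Roberts, and the moment bound is Theorem 14.3.7 of Meyn and Tweedie.

We check irreducibility by the control method of Meyn and Tweedie (1993, Ch. 7).

**Lemma 2** *Under (A1)–(A3), for every $\mu>0$, the process (1) is irreducible with respect to Lebesgue measure on some ball, and aperiodic.*

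*Proof:* Given the current state $w$, the pair $(X,e)$ has density $p(x)\,q(e-f(x)+\eta(w,x))$. On the product of $B_\rho$ with any bounded interval, this has a positive lower bound that does not depend on $w$.

Let $O=\{w: u_i\ne\pm u_j\text{ for }i\ne j\}$ and fix $w^*=(u_j)\in O$. Suppose $(v_1,\dots,v_k)$ is orthogonal to $\nabla_w\eta(w^*,x)$ for all $x\in B_\rho$. Then $\sum_ja_j(v_j\cdot x)\phi'(u_j\cdot x)=0$ on $B_\rho$. Setting $x=ty$ and using (LI) gives $v_j\cdot y=0$ for almost all $y$, so every $v_j$ is zero. Hence there are $x_1^*,\dots,x_m^*\in B_\rho$ for which the vectors $\nabla_w\eta(w^*,x_i^*)$ form a basis.

Regard the state after $m$ steps as a function of the errors $(e_1,\dots,e_m)$, with the initial state and the inputs as parameters. At the parameters $(w^*,x^*_1,\dots,x^*_m)$, this function sends $0$ to $w^*$ and has an invertible derivative there. By the inverse function theorem, for all nearby parameters it maps a subset of $[-1,1]^m$ diffeomorphically onto a fixed open ball $U$ about $w^*$, with bounded Jacobian. After shrinking $U$, a change of variables gives $\varepsilon>0$ with

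$$P^m(w,A)\ge\varepsilon\,\mathrm{Leb}(A\cap U),\qquad w\in U.\tag{3}$$

Any two points of one connected component of $O$ are joined by a finite chain of overlapping balls of this kind. Thus from any point of the component containing $w^*$, every subset of $U$ of positive measure can be reached.

Fix a unit vector $v$, take $w^*=(a_1v,\dots,a_kv)\in O$, and let $O_*$ be its component. This is an open cone, so for any $w$ we have $w+tw^*\in O_*$ when $t$ is large. The step from $w$ with $x=sv$ and $e=t/(\mu s\phi'(0))$ ends at a point that tends to $w+tw^*$ as $s\downarrow0$. Therefore $P(w,O_*)>0$ for every $w$, which proves irreducibility.

Finally, small errors give small steps, so $P(w,U)$ is bounded away from zero on the concentric ball of half the radius. On that ball (3) holds for both $m$ and $m+1$ steps, with a smaller $\varepsilon$. The period is therefore one. ∎

The restoring force will come from the mean squared slope of the network,

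$$S(w)=\mathbb E|\nabla_x\eta(w,X)|^2 .$$

Steep units might cancel one another and leave $S$ small. The next lemma shows that (A3) prevents this. Write $r=r(w)=\max_j|u_j|$.

**Lemma 3** *Under (A1) and (A3) there is $c_0>0$ such that $S(w)\ge c_0r-C$ for all $w$.*

*Proof:* Otherwise there is a sequence of weights with $r\to\infty$ and $S/r\to0$. Along it,

$$\frac1r\int_{B_\rho}|\nabla_x\eta|^2dx\to0.\tag{4}$$

This integral is unchanged by a common orthogonal transformation of the $u_j$. After passing to a subsequence and relabeling, we may therefore assume $u_1=(r,0)\in\mathbb R\times\mathbb R^{d-1}$. Write $u_j=(r\lambda_j,v_j)$, where $|\lambda_j|\le1$, and $x=(t/r,y)$. Then $\partial\eta/\partial x_1=rF(t,y)$, where

$$F(t,y)=\sum_j a_j\lambda_j\,\phi'(\lambda_jt+v_j\cdot y).$$

By (4), $F\to0$ in $L^2$ on the cylinder $\{|t|<1,\ |y|<\rho/2\}$. When $d=1$ the variable $y$ is absent.

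Pass to a further subsequence along which each $(\lambda_j,v_j)$ either converges to some $b_j=(\lambda_j^*,v_j^*)$ or has $|v_j|\to\infty$. Terms of the second kind are bounded and tend to zero in measure on the cylinder, hence in $L^2$. Terms of the first kind converge uniformly. Summing over the first kind,

$$\sum_j a_j\lambda_j^*\,\phi'(b_j\cdot z)=0\qquad\text{for all $z$ near }0.$$

Group together the indices whose $b_j$ agree up to sign. By (LI), the coefficients in each group sum to zero. In the group containing $b_1=(1,0)$, every $\lambda_j^*$ is $\pm1$. This contradicts (A3). ∎

To state the drift inequality, let

$$V(w)=1+\sum_j|u_j|^4,\qquad \beta=\sup_{|\theta|=1}\int\big|\theta\cdot\nabla(|x|^2p(x))\big|\,dx,$$

$$\mu_0=\min\Big\{1,\ \frac{c_0}{2\beta|a|^2(M^2+\sigma^2)}\Big\}.\tag{5}$$

By the Cauchy–Schwarz inequality, $\beta\le2\mathbb E|X|+(I\,\mathbb E|X|^4)^{1/2}<\infty$.

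**Lemma 4** *Assume (A1)–(A3). For each integer $s\ge1$ there are $c_s,C_s>0$, independent of $\mu$, such that*

$$P(V^s)\le V^s-\mu c_sV^{s-3/4}+\mu C_s,\qquad 0<\mu\le\mu_0.$$

*Proof:* All constants in this proof are independent of $\mu$. Set

$$D_j=|u_j^+|^2-|u_j|^2=2\mu e a_jt_j\phi'(t_j)+\mu^2e^2a_j^2\phi'(t_j)^2|X|^2.\tag{6}$$

Since $t\phi'(t)$ is bounded, $|D_j|\le C\mu(1+|Z|)^2(1+|X|)^2$. Let $V^+$ be the value of $V$ after the step. Then $V^+-V=\sum_j(2|u_j|^2D_j+D_j^2)$, which by (2) is

$$V^+-V=-4\mu e\,\Delta_x\eta+2\mu^2e^2\sum_ja_j^2|u_j|^2\phi'(t_j)^2|X|^2+\sum_jD_j^2.\tag{7}$$

We bound the expectation of each term.

For the first term we integrate by parts. This is legitimate because $p$ and $\nabla p$ are integrable and, for fixed $w$, the functions $f$, $\eta$ and $\nabla_x\eta$ are bounded and Lipschitz. We obtain

$$\begin{aligned}\mathbb E[e\,\Delta_x\eta]&=\int(f-\eta)\,\Delta_x\eta\;p\,dx\\&=S-\mathbb E[\nabla f\cdot\nabla_x\eta]-\int(f-\eta)\,\nabla p\cdot\nabla_x\eta\,dx\\&\ge S-\sqrt S\,\big(\mathrm{Lip}(f)+M\sqrt I\big)\ \ge\ S/2-C.\end{aligned}$$

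For the second term, let $\Psi(t)=\int_0^t\phi'^2$, so that $|\Psi|\le1$. If $u\ne0$ and $\theta=u/|u|$, then $|u|\phi'(u\cdot x)^2=\theta\cdot\nabla_x[\Psi(u\cdot x)]$. Another integration by parts gives

$$|u|\,\mathbb E[\phi'(u\cdot X)^2|X|^2]\le\beta.$$

As $\mathbb E[e^2|X]\le M^2+\sigma^2$, the second term has mean at most $2\mu^2\beta|a|^2(M^2+\sigma^2)r\le\mu c_0r$.

The third term has mean at most $C\mu^2$. Together with Lemma 3, these bounds give

$$PV-V\le-2\mu S+\mu c_0r+C\mu\le-\mu c_0r+C\mu.\tag{8}$$

For higher powers, note that $|V^+-V|\le\mu K\sqrt V$, where $K=C(1+|Z|)^4(1+|X|)^4$ has all moments finite. In the binomial expansion of $(V^+)^s$, each term of order at least two in $V^+-V$ therefore has mean at most $C\mu^2V^{s-1}$. Thus

$$P(V^s)-V^s\le s\mu V^{s-1}(C-c_0r),$$

with $C$ now depending on $s$. The claim follows from $V^{1/4}\le1+k^{1/4}r$. ∎

Lemmas 2 and 4 allow us to apply Lemma 1 to $V^s$, with $\alpha=1-3/(4s)$. The rate exponent is $4s/3-1$, and $\mu$ cancels from the moment bound. Since $s$ is arbitrary, we have proved our main result.

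**Theorem 1** *Assume (A1)–(A3), with any width $k$ and input dimension $d$, and let $0<\mu\le\mu_0$. Then the exact process (1) has a unique stationary distribution $\nu_\mu$. For every initial point $w$ and every $s>0$,*

$$n^s\,\|P^n(w,\cdot)-\nu_\mu\|_{TV}\to0,\qquad\text{and}\qquad\sup_{0<\mu\le\mu_0}\int|w|^s\,d\nu_\mu<\infty .$$

The theorem makes no assumption on $\mathbb E\mathbf G$. It allows spurious minima, degenerate saddles, superfluous units and targets that the network cannot represent.

## 4 THE CRITICAL LEARNING CONSTANT

The restriction on $\mu$ reflects a real transition. Each update has a component perpendicular to $u_j$, which lengthens it, and for large $\mu$ this effect prevails. We use the usual supermartingale test for transience.

**Lemma 5** *Assume (A1)–(A3) and fix $\mu>0$. Suppose that for some $j$ we have $\mathbb ED_j\ge c/|u_j|$ whenever $|u_j|$ is large, uniformly in the other weights. Then $|u_j|\to\infty$ almost surely, from every initial point.*

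*Proof:* Put $A=1+|u_j|^2$ and $D=D_j$. Then

$$\frac1{A+D}-\frac1A=\frac1{A^2}\Big(-D+\frac{D^2}{A+D}\Big).$$

Since $A+D\ge1$, separating the cases $|D|\le A/2$ and $|D|>A/2$ gives $D^2/(A+D)\le2(D^2+|D|^3)/A$. The mean of this is $O(|u_j|^{-2})$. Hence, for each large $R$, $1/A$ is a supermartingale while $|u_j|>R$.

From $|u_j|\ge2R$, the probability of ever entering $\{|u_j|\le R\}$ is thus at most $(1+R^2)/(1+4R^2)\le1/2$. From $\{|u_j|\le R\}$, a large error gives $|u_j^+|\ge2R$ with probability bounded away from zero. So that set is visited only finitely often. ∎

**Theorem 2** *Assume (A2) and (A3), and let $X$ be standard Gaussian in dimension $d\ge2$.*

*(a) There are $c_1,c_2>0$, depending only on $a$, $\sigma$ and $M$, such that the conclusions of Theorem 1 hold for $\mu\le c_1/d$, while $|W_n|\to\infty$ almost surely for $\mu>c_2/d$.*

*(b) Let $k=1$ and $f(x)=a\phi(u^0\cdot x)$, and put*

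$$\mu_c=\frac{2}{(d-1)\big[\sigma^2+\frac{2a^2}{\pi}\arcsin\frac13\big]}.$$

*If $\mu<\mu_c$, the law of $W_n$ converges in total variation to a limit that does not depend on $W_0$. If $\mu>\mu_c$, then $|W_n|\to\infty$ almost surely.*

*Proof:* (a) Here $S$ depends only on the inner products $u_i\cdot u_j$, which can be realized in $\mathbb R^k$. So $c_0$ can be chosen independently of $d$. Also $\beta\le\mathbb E[|X_1|(2+|X|^2)]\le4d$, where $X_1$ is the first coordinate. The first claim follows from (5).

For the second, (6) gives

$$\mathbb ED_j\ge-2\mu|a_j|M\,\mathbb E[|t_j|\phi'(t_j)]+\mu^2a_j^2\sigma^2(d-1)\,\mathbb E[\phi'(t_j)^2].$$

After multiplication by $\sqrt{2\pi}\,|u_j|$, the two expectations tend to $\int|t|\phi'=2\sqrt{2/\pi}$ and $J=\int\phi'^2=2/\sqrt\pi$ as $|u_j|\to\infty$. Lemma 5 therefore applies when $\mu|a_j|\sigma^2(d-1)>2\sqrt2M$.

(b) Write $u=r\theta$ with $|\theta|=1$, and $t=u\cdot X$. For $\kappa\ge0$, the increment of $|u-\kappa u^0|^2$ is

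$$D^{(\kappa)}=2\mu ae\,\phi'(t)(t-\kappa u^0\cdot X)+\mu^2a^2e^2\phi'(t)^2|X|^2 .$$

Decompose $X=(t/r)\theta+X_\perp$, where $t\sim\mathcal N(0,r^2)$ is independent of $X_\perp$. Let $r\to\infty$ along any sequence on which $\theta$ converges. By dominated convergence, $\sqrt{2\pi}\,r\,\mathbb ED^{(\kappa)}$ tends to the integral over $t\in\mathbb R$ of the mean of the same expression, with $X$ replaced by $X_\perp$ and

$$e=a\phi(\zeta)-a\phi(t)+Z,\qquad\zeta=u^0\cdot X_\perp .$$

Terms odd in $t$ integrate to zero. For the others we use

$$\int\phi'=2,\qquad\int t\phi\phi'=J,\qquad\int\phi^2\phi'^2=\frac{2J}{\pi}\arcsin\frac13 .$$

The last is the case $v=1/2$ of the formula $\mathbb E\phi(\xi)^2=\frac2\pi\arcsin\frac v{1+v}$ for $\xi\sim\mathcal N(0,v)$. The limit is

$$2\mu a^2J\Big(\frac\mu{\mu_c}-1\Big)+\mu^2a^4J\,\mathbb E[\phi(\zeta)^2|X_\perp|^2]-4\mu\kappa a^2\,\mathbb E[\zeta\phi(\zeta)].\tag{9}$$

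If $\mu>\mu_c$, take $\kappa=0$. Then (9) has a positive lower bound over all directions, and Lemma 5 applies by compactness of the sphere.

Now let $\mu<\mu_c$. Gaussian integration by parts and $0<\phi'\le1$ give

$$\mathbb E[\phi(\zeta)^2|X_\perp|^2]=(d-1)\mathbb E\phi(\zeta)^2+2\mathbb E[\zeta\phi(\zeta)\phi'(\zeta)]\le(d+1)\mathbb E[\zeta\phi(\zeta)].$$

With $\kappa=\mu a^2J(d+1)/4$, the last two terms of (9) have a nonpositive sum. Hence $\mathbb ED^{(\kappa)}\le-c/r$ for large $r$. Since $D^{(\kappa)}$ has bounded second moment, the function $\tilde V=1+|u-\kappa u^0|^4$ satisfies $P\tilde V\le\tilde V-c\tilde V^{1/4}+C$. Lemmas 1 and 2 complete the proof. ∎

For $a=1$ and $\sigma\to0$, $(d-1)\mu_c$ tends to $\pi/\arcsin(1/3)$. This constant appears as the divergence threshold in the infinite-dimensional equations of Biehl and Schwarze (1995). Part (b) establishes the transition for the random process in each finite dimension.

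## 5 RECONCILING THE EXACT AND LINEARIZED ANALYSES

We begin with three examples. The first two show that the linearized process can converge when the exact one does not, and the third concerns (A3).

(a) *The two thresholds differ.* In Theorem 2(b) take $u^0=0$. The linearized update has matrix $\mathsf I-\mu'XX^T$ with $\mu'=2\mu a^2/\pi$. It multiplies mean squared distances by $1-2\mu'+(d+2)\mu'^2$. So the linearized process has a limiting distribution for $\mu<\pi/(a^2(d+2))$, whatever $\sigma$ is. For large $\sigma$, this range includes values above $\mu_c$.

(b) *The hypotheses of Mukherjee and Fine do not suffice for the exact process, at any $\mu$.* Let $k=d=a=1$ and $f(x)=\phi(u^0x)$. Let $X$ take values in $[1,2]$, and let $Z$ have a Laplace density. All moments are finite and $\mathbb E\mathbf G>0$.

Suppose a stationary law $\nu$ gives positive mass to a bounded interval $H$. From any point of $H$, one step leads beyond $z$ with probability at least $e^{-Cz}$, for large $z$. While $u\ge z-1$, the mean length of a step is at most $Ce^{-(z-1)^2/2}$. By Markov's inequality, the process then stays above $z-1$ for $ce^{(z-1)^2/2}$ steps with probability at least $1/2$. Letting $z\to\infty$, we see that the return time $\tau_H$ has infinite mean from every point of $H$. This contradicts Kac's inequality $\int_H\mathbb E_u\tau_H\,d\nu\le1$.

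A limiting distribution of a Feller process is stationary, so none exists. As $X$ may have a smooth density of finite Fisher information, the condition $p(0)>0$ cannot be omitted from Theorem 1.

(c) *Condition (A3) cannot be omitted either.* Assume (A1) and (A2), with $a=(1,1)$, $f=0$ and any $\mu>0$. For $v=u_1-u_2$,

$$v\cdot\mathbb E[v^+-v]=-\mu\,\mathbb E\big[(\phi(t_1)+\phi(t_2))\,(\phi'(t_1)-\phi'(t_2))\,(t_1-t_2)\big].$$

The first two factors have the signs of $t_1+t_2$ and $t_2^2-t_1^2$. So the right side is nonnegative, and positive unless $u_1=\pm u_2$. By convexity the same is true of $\mathbb E|v^+|-|v|$.

Under a stationary law the increment $|v^+|-|v|$ is integrable, and truncating $|v|$ shows that its mean is zero. The law is therefore carried by $\{u_1=\pm u_2\}$. From $u_1=-u_2\ne0$ the process leaves this set at once, so the law is carried by $\{u_1=u_2\}$. Since $Z$ has a density, the process started elsewhere almost surely never enters that set. It cannot converge in total variation.

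In view of (b), a theorem for arbitrary networks must allow for escape. We condition on the event that escape has not yet occurred. Now let $\eta$ be any network, and let $\ell(w)=\frac12[Y-\eta(w,X)]^2$. The hypotheses below hold in the setting of Mukherjee and Fine, where $\mathbb E\nabla^2\ell(w^0)=\mathbb E\mathbf G$. The data may be discrete.

**Theorem 3** *Suppose $\ell$ is $C^2$ near $w^0$, $\mathbb E\nabla\ell(w^0)=0$, and $\mathbb E\nabla^2\ell(w^0)$ is positive definite. Suppose also that $|\nabla\ell(w^0)|$ and the supremum of $\|\nabla^2\ell\|$ near $w^0$ have finite fourth moments. Then there is $R_0>0$ such that the following holds for all small $\mu$, and all $R\in[R_0/2,R_0)$ outside a set of Lebesgue measure at most $\exp(-\mu^{-1/3})$.*

*The law of the exact iterate $W_n$, given that $|W_i-w^0|\le R$ for all $i\le n$, converges weakly. The limit is the same for all initial points within distance $R/2$ of $w^0$.*

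The proof follows the spectral perturbation approach to systems with small holes (Keller, Liverani, 1999). To cope with the sharp boundary in the absence of densities, it uses a coupling seminorm in the spirit of Wu (2005).

*Proof:* Choose a closed ball $B$ of radius $R_0$ about $w^0$ on which the moment bounds hold and $\mathbb E\nabla^2\ell\succeq\delta\mathsf I$, with $\delta>0$. Let $\Omega$ be the concentric closed ball of radius $R$. Projecting each iterate onto $B$ changes neither the time of exit from $\Omega$ nor the path before it. Let $\Phi_n$ be the random $n$-step map of the projected process, and let $P$ now denote its kernel.

Expanding one step, and using that projection does not increase distances, we have for small $\mu$

$$\mathbb E|\Phi_1w-\Phi_1w'|^2\le(1-\mu\delta)|w-w'|^2,\tag{10}$$

$$\mathbb E|\Phi_1w-w^0|^4\le(1-4\mu\delta)|w-w^0|^4+C\mu^2|w-w^0|^2+C\mu^4\le(1-\mu\delta)|w-w^0|^4+C\mu^3.\tag{11}$$

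By (10) there is a stationary law $\nu$, and by (11), $\nu(B\setminus\Omega)\le C\mu^2$.

Put $\vartheta=(1-\mu\delta)^{1/3}$. For bounded Borel $g$ on $B$, define

$$[g]=\sup_{n\ge0}\ \sup_{w,w'\in B}\ \vartheta^{-n}\,\mathbb E|g(\Phi_nw)-g(\Phi_nw')| .$$

This is finite for Lipschitz $g$. It satisfies $[Pg]\le\vartheta[g]$ and $|P^ng-\nu g|\le\vartheta^n[g]$.

We first bound $[1_\Omega]$. Apply the Hardy–Littlewood maximal inequality to the law of $|w-w^0|$ under $\nu$. For all $R$ outside a set of the stated measure,

$$\nu\{\mathrm{dist}(w,\partial\Omega)\le s\}\le\Lambda s\quad\text{for all }s>0,\qquad\Lambda=6\exp(\mu^{-1/3}).$$

Let $W\sim\nu$ be independent of the data. If exactly one of $\Phi_nw$ and $\Phi_nW$ lies in $\Omega$, then either they are more than $\vartheta^n$ apart or $\Phi_nW$ is within $\vartheta^n$ of $\partial\Omega$. By (10), this has probability at most $(4R_0^2+\Lambda)\vartheta^n$. Hence $[1_\Omega]\le2(4R_0^2+\Lambda)$.

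Let $Qg=P(1_\Omega g)$, so that the conditional mean of $g(W_n)$ is $Q^ng(W_0)/Q^n1(W_0)$. Then $[Qg]\le\vartheta([g]+[1_\Omega]\,\|g\|_\infty)$, and so

$$[Q^ng]\le\vartheta^n[g]+\Gamma\|g\|_\infty,\qquad\Gamma=1+[1_\Omega]/(1-\vartheta).$$

We work in the Banach space with norm $\|g\|=\|g\|_\infty+[g]/\Gamma$. Put $N=\lceil\mu^{-3/2}\rceil$ and $\gamma=N\nu(B\setminus\Omega)+\Gamma\vartheta^N$. Then $\gamma\to0$ as $\mu\to0$, uniformly over the admitted radii. We have

$$\|Q^Ng\|\le2\|g\|_\infty+\gamma\|g\|,\qquad\|Q^Ng\|_\infty\le\nu|g|+\gamma\|g\|,\qquad\nu|Q^Ng-\nu g|\le\gamma\|g\|.$$

The second inequality uses $|Q^Ng|\le P^N|g|$. The third uses $\nu|Q^Ng-P^Ng|\le N\nu(B\setminus\Omega)\|g\|_\infty$.

Take $\gamma\le1/4$ and $\|g\|\le1$, and set $g_1=Q^Ng-\nu g$. These inequalities give $\|g_1\|\le4$ and $\nu|g_1|\le\gamma$. They then give $\|Q^Ng_1\|\le12$ and $\|Q^Ng_1\|_\infty\le5\gamma$, and finally $\|Q^{2N}g_1\|\le22\gamma$. With $h=Q^{2N}1$, this says

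$$\|Q^{3N}g-(\nu g)h\|\le22\gamma,\qquad\text{where }\|h\|\le2\text{ and }1-2\gamma\le\nu h\le1.$$

Thus $Q^{3N}$ is within $O(\gamma)$ of the rank-one projection $\Pi_0g=(\nu g)h/\nu h$, which has norm at most $4$. The resolvent of $\Pi_0$ is bounded by an absolute constant outside the discs $|z|<1/4$ and $|z-1|<1/4$. For small $\gamma$ the spectrum of $Q^{3N}$ therefore lies in these discs. The spectral projection for the second disc is $\Pi=\Pi_0+O(\gamma)$, and so has rank one. Since $Q$ commutes with $\Pi$, it acts on the range of $\Pi$ as a scalar $\lambda$, and $\lambda^{-n}Q^n\to\Pi$ in norm.

If $|w-w^0|\le R/2$, then (11) and the maximal inequality for supermartingales give $h(w)\ge15/16-CN\mu^3$. Hence $\Pi1(w)\ne0$, and

$$Q^ng(w)/Q^n1(w)\to\Pi g(w)/\Pi1(w).$$

The right side does not depend on $w$, because $\Pi$ has rank one. This holds for all Lipschitz $g$ on the compact set $B$, which proves the theorem. ∎

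Our conclusions are as follows.

1. For error-function layers satisfying (A1)–(A3), the exact algorithm has a unique limiting distribution at every small learning constant, with no help from a penalty.

2. For arbitrary networks, the linearized theorem does not carry over as stated. It does carry over, for all but a very small set of radii, after conditioning on the weights remaining near the optimum.

Theorem 1 does not cover biases, trained or equal output weights, other sigmoids, or additional layers. For these we have only the conditional statement of Theorem 3.
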